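# Finite-sample validity of robust Bayesian inference for the imprecise Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious ranking methods abstain when the data are too weak to order two items. We prove that a robust Bayesian method can also guarantee the error rate of the comparisons it asserts. We consider independent complete or top-$k$ Plackett–Luce rankings among $p$ items, with participants and lengths fixed in advance, and the set of priors whose log-density is $s$-Lipschitz in Hilbert's projective metric. If $\alpha\le1/2$ and $s\ge C(p+\log(1/\alpha))$, with $C$ an absolute constant, every one-sided robust credible bound of level $1-\alpha$ for a ratio of two strengths has frequentist coverage at least $1-\alpha$. This holds for every sample size, comparison graph and vector of strengths. The order $p$ is necessary for this set of priors. When only winners are recorded, $s=p-1$ suffices at all levels. On a class of well-connected designs with bounded strength ratios, a polylogarithmic $s$ suffices. Valid choices of these orders give asymptotically efficient intervals when $s^2$ is negligible compared with the information about the pair.

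**Keywords:** preference learning, Plackett–Luce model, imprecise probability, frequentist coverage.

## 1 Introduction

Rank data are often scarce and incomplete, and several cautious versions of the Plackett–Luce (PL) model have been proposed for them. Cheng *et al.* [11] threshold pairwise probabilities, and Adam *et al.* [1] use cuts of the likelihood. Basu, Destercke and Quost [4] use a set of Gamma priors. They show that, after any fixed number of EM iterations, the gap between their lower and upper estimates vanishes as data accumulate. This leaves open how often an asserted comparison is wrong, and how much prior imprecision is needed to control that error.

Frequentist guarantees for these models are mostly asymptotic. Normal limits are known for pairwise comparisons on random graphs [12] and on general graphs with a large spectral gap [14], and for rankings on well-connected hypergraphs [15]. They restrict both the graph and the strength ratios. Finite-sample procedures can be built by maximising p-values over nuisance parameters [5] or by simulating the model noise [9], but these do not calibrate a posterior. Probability matching priors do so asymptotically, and depend on the design [18].

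Walley [21,23] proposed sets of priors as a way to reconcile Bayes' rule with frequentist error bounds. For a binomial proportion, his imprecise beta model reproduces the Clopper–Pearson limits. Earlier, Altham [2] had expressed Fisher's exact test as a posterior probability. The PL model is harder. A comparison has $p-2$ nuisance parameters, and rankings form a curved exponential family, so the usual conditioning does not remove them.

In this paper, we use a projective version of Walley's bounded derivative model [22], with a single imprecision parameter $s$. For ratios of two strengths and designs fixed in advance, we obtain the following results.

- The bounds are valid at level $\alpha\le1/2$ once $s\ge C(p+\log(1/\alpha))$, with no condition on the design or the strengths (Theorem 1).
- Under a balance condition, a polylogarithmic $s$ suffices (Theorem 2).
- In both cases the intervals attain the Cramér–Rao length when $s^2$ is negligible compared with the information about the pair (Theorem 3).
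- For winner-only data, $s=p-1$ is valid at all levels, whereas $s\le(1/2-\varepsilon)p$ fails for large $p$ (Theorems 4 and 5).

Two properties of the PL model drive the proofs. The posterior satisfies a maximum principle (Lemma 1), and the observed information concentrates at a rate free of the length of the rankings (Lemma 2).

Section 2 describes the model and the computation of the bounds. Section 3 proves validity and efficiency. Section 4 treats two cases with explicit constants, and Section 5 concludes.

## 2 The robust PL model

This section defines the set of priors and reduces inference about a pair of items to two extreme priors.

### 2.1 The Plackett–Luce model

There are $p\ge2$ items, with strengths $\lambda_k=e^{\theta_k}$, and $n$ independent races. Race $r$ has a field $A_r\subseteq\{1,\dots,p\}$ and consists of $m_r<|A_r|$ *stages*. At a stage with remaining set $A$, item $k\in A$ is chosen with probability $\lambda_k/\sum_{l\in A}\lambda_l$ and removed. Thus $m_r=1$ records the winner, and $m_r=|A_r|-1$ the complete ranking. The *design* $(A_r,m_r)_{r\le n}$ is fixed in advance.

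The likelihood $L(\theta)$ of the data $X$ is the product of the stage probabilities. It is a function on $\Theta=\mathbb R^p/\mathbb R\mathbf 1$, which we equip with the norm
$$\|\theta\|=\max_k\theta_k-\min_k\theta_k .$$
For a pair $i\ne j$ we write $\psi=\theta_i-\theta_j$. True values carry a star.

### 2.2 Set of priors

Let $\mathcal P_s$ be the set of probability densities $\pi$ on $\Theta$ such that
$$|\log\pi(\theta)-\log\pi(\theta')|\le s\|\theta-\theta'\| .$$
The upper and lower posterior probabilities over $\mathcal P_s$ are denoted by $\overline\Pi_s(\cdot\mid X)$ and $\underline\Pi_s(\cdot\mid X)$.

*Example 1.* Independent $\mathrm{Gamma}(a_k,b_k)$ strengths, as in [4], induce a density on $\Theta$ proportional to $\prod_k(\lambda_k/\sum_lb_l\lambda_l)^{a_k}$. It belongs to $\mathcal P_s$ when $\sum_ka_k\le s$.

Improper priors can be used to bound $\overline\Pi_s$. If $g$ is $s$-Lipschitz and $\int_{E^c}Le^g<\infty$, then
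$$\overline\Pi_s(E\mid X)\ge\int_ELe^g\Big/\int_\Theta Le^g, \tag{1}$$
where $\infty/\infty$ is read as $1$. This follows by monotone convergence from the proper priors proportional to $\exp\min(g,c-s\|\theta\|)$, as $c\to\infty$.

**Definition 1 (Validity).** *The set $\mathcal P_s$ is valid at level $\alpha$, for a given design and $\theta^*$, if for every ordered pair $i\ne j$,*
$$P_{\theta^*}\big(\overline\Pi_s(\psi>\psi^*\mid X)\le\alpha\big)\le\alpha .$$

The *robust credible interval* consists of those $t$ for which both $\{\psi>t\}$ and $\{\psi<t\}$ have upper probability above $\alpha$. Validity gives it coverage at least $1-2\alpha$.

### 2.3 Lower and upper probabilities

A function is submodular if $H(\theta\vee\theta')+H(\theta\wedge\theta')\le H(\theta)+H(\theta')$. Both $-\log L$ and $\theta\mapsto\|\theta-\theta^*\|$ are convex and submodular.

**Lemma 1 (Maximum principle).** *Let $H:\mathbb R^p\to\mathbb R$ be convex, submodular and invariant under common shifts. Suppose that $M_H(t)=\int_{\psi=t}e^{-H}$ is finite, and let $\mu_t$ be the corresponding probability law on $\{\psi=t\}\subset\Theta$. There are random vectors $\theta(t)\sim\mu_t$ with $\|\theta(t)-\theta(t')\|=|t-t'|$. Hence, for every $s$-Lipschitz $g$, the function $\log(M_{H-g}/M_H)$ is $s$-Lipschitz or identically $+\infty$.*

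*Proof.* Take $(i,j)=(1,2)$. Log-supermodularity is preserved by integrating out coordinates [16]. Therefore each conditional quantile of $\theta_k$ given $\theta_1,\dots,\theta_{k-1}$ is nondecreasing in these coordinates. It also commutes with common shifts. So if the earlier coordinates move by amounts in $[0,\delta]$, the quantile moves by an amount in $[0,\delta]$.

Start from $(\theta_1,\theta_2)=(t,0)$ and generate $\theta_3,\dots,\theta_p$ in turn, using the same uniform variables for all $t$. This gives $\theta(t)$. Finally, $M_{H-g}(t)/M_H(t)=\mathbb Ee^{g(\theta(t))}$. ∎

**Proposition 1 (Two priors suffice).** *Suppose that $L$ is integrable on $\Theta$, and let $M(t)=\int_{\psi=t}L$. Then*
$$\overline\Pi_s(\psi>t\mid X)=\int_t^\infty M(y)e^{sy}dy\Big/\int_{-\infty}^\infty M(y)e^{sy}dy .$$
*The lower probability is obtained with $-s$ in place of $s$.*

*Proof.* By Lemma 1, every posterior density of $\psi$ is $M$ times the exponential of an $s$-Lipschitz function. This gives "$\le$", and (1) with $g=s\psi$ gives "$\ge$". Exchange $i$ and $j$ for the lower probability. ∎

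Integrability is equivalent to the existence of a unique maximum likelihood estimate. The extreme priors are $(\lambda_i/\lambda_j)^{\pm s}$, and their posteriors are log-concave.

## 3 Validity of the imprecise posterior

Fix $\theta^*$, a pair $(i,j)$ and $\alpha\in(0,1/2]$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and define $z\ge0$ by $\bar\Phi(z)=\alpha$. The letters $C,c$ denote positive absolute constants that may change from line to line. Note that $(1+z)^2\le C\log(1/\alpha)$.

The idea is that the priors can shift the score by about $s$, while all departures from the normal approximation amount to a random shift whose size does not grow with $n$.

### 3.1 Score and information

Put $u=\theta-\theta^*$ and $\ell(u)=\log L(\theta^*+u)-\log L(\theta^*)$. Let $q^A_k$ be the true choice probabilities in $A$. Write $\bar v_A$, $\mathrm{Var}_A$ and $\mathrm{Cov}_A$ for means, variances and covariances under $q^A$. With sums over the observed stages, and $k(A)$ the item chosen, the score and the information are
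$$G\cdot v=\sum_A(v_{k(A)}-\bar v_A),\qquad J(w,v)=\sum_A\mathrm{Cov}_A(w,v),\qquad I=\mathbb EJ .$$
The form $J$ is a graph Laplacian with weights $c_{kl}=\sum_Aq_k^Aq_l^A$.

As in the electrical approach of [10,14], let $h$ minimise $I(h,h)$ subject to $h_i=1$ and $h_j=0$. By truncation we may take $h\in[0,1]^p$, so $\|h\|=1$. Set
$$V=I(h,h),\qquad S=G\cdot h=\sum_rS_r,$$
where $S_r$ is the contribution of race $r$. Then $\mathrm{Var}\,S=V$ and $I(h,u)=V(u_i-u_j)$. The Cramér–Rao bound for $\psi$ is $1/V$.

**Lemma 2 (Fluctuations of the information).** *The variable $(J-I)(w,v)$ is a sum of martingale differences over the stages. The difference at stage $A$ is bounded by $2\|w\|\|v\|$ and has conditional variance at most $\|w\|^2\mathrm{Var}_A(v)$.*

*Proof.* Let $\Gamma(A,m)$ be the expectation of $J(w,v)$ for one race with field $A$ and $m$ stages. Put $D_k(A,m)=\Gamma(A,m)-\Gamma(A\setminus k,m-1)$. With $m$ stages left, the Doob martingale has increment $\mathrm{Cov}_A(w,v)-D_{k(A)}(A,m)$. Writing $q=q^A$, it suffices to prove
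$$|D_k|\le\|w\|\|v\|,\qquad \sum_kq_kD_k^2\le\|w\|^2\mathrm{Var}_A(v).$$

For $m=1$ we have $D_k=\mathrm{Cov}_A(w,v)$, and both bounds hold. For $m\ge2$, condition each term of $D_k$ on its first stage. Since $(1-q_k)q_l^{A\setminus k}=q_l$,
$$D_k(A,m)=\mathrm{Cov}_A(w,v)-(1-q_k)\mathrm{Cov}_{A\setminus k}(w,v)+\sum_{l\ne k}q_lD_k(A\setminus l,m-1).$$
By the law of total covariance, the first two terms equal $q_k(w_k-\bar w_{A\setminus k})(v_k-\bar v_A)$. Thus $D_k$ is a convex combination, and the first bound follows by induction. Jensen's inequality and induction give
$$\sum_kq_kD_k^2\le\|w\|^2\sum_lq_l\Big[q_l(v_l-\bar v_A)^2+(1-q_l)\mathrm{Var}_{A\setminus l}(v)\Big].$$
Each bracket is at most $\mathrm{Var}_A(v)$. ∎

We record a consequence. Let $0\le\zeta\le1/10$ and $\gamma=\zeta^2(1+5\zeta)/2$. The martingale $-\zeta S+\gamma(J(h,h)-V)$ has increments bounded by $a=\zeta+2\gamma$, with conditional variances at most $(\zeta+\gamma)^2\mathrm{Var}_A(h)$. A centred variable $Y$ bounded by $a\le1$ satisfies $\mathbb Ee^Y\le e^{(1+a)\mathrm{Var}(Y)/2}$, and $(1+a)(\zeta+\gamma)^2/2\le\gamma$. Hence $\gamma J(h,h)$ is an exponential compensator. It cancels the random term, leaving
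$$\mathbb Ee^{-\zeta S}\le\exp\big(V\zeta^2(1+5\zeta)/2\big). \tag{2}$$
The sub-gamma tail bound [7, Sect. 2.4] then gives
$$P\big(S<-\sqrt{2Vy}-10y\big)\le e^{-y}\qquad(y>0). \tag{3}$$

### 3.2 A criterion for validity

For $\kappa>0$, define the log-concave function
$$M_\kappa(t)=\int_{u_i-u_j=t}e^{\ell(u)-\kappa\|u\|}.$$
Derivatives of concave functions are taken from the right. Translating the domain along any $v$ with $v_i-v_j=1$ gives
$$\big|(\log M_\kappa)'(t)-\mathbb E_t[v\cdot\nabla\ell(u)]\big|\le\kappa\|v\|, \tag{4}$$
where $\mathbb E_t$ refers to the normalised integrand.

The following condition will be verified in Sections 3.3 and 3.4. Its parameters satisfy $d,b\ge1$.

**Assumption 1 (Regularity).**

*(a) For each race, $\mathrm{Var}\,S_r\le d$ and $\mathbb E[\cosh(S_r/\sqrt d)-1]\le2\,\mathrm{Var}(S_r)/d$.*

*(b) Let*
$$\Delta=\sup_{|t|\le1}\Big\{\big|(\log M_1)'(t)-S+Vt\big|-6bVt^2\Big\}.$$
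*For every partition of the races into two groups, $\Delta\le\max(\Delta_1,\Delta_2)$, where $\Delta_g$ depends only on group $g$ and $P(\Delta_g>x)\le e^{-x/b}$ for $x\ge d$.*

**Lemma 3 (Posterior tail).** *Let $f>0$ be log-concave on $\mathbb R$, with*
$$(\log f)'(t)\ge-z\sqrt V+50b(1+z)^2-Vt-6bVt^2\qquad(|t|\le1).$$
*Then $\int_{-\infty}^0f<\infty$ and $\int_0^\infty f/\int_{-\infty}^0f>\alpha/(1-\alpha)$.*

*Proof.* Replacing $f(t)$ by $f(t/b)/f(0)$ and $V$ by $V/b^2$, assume $b=1$ and $f(0)=1$. If $V\le4$, then $(\log f)'\ge22$ on $(-\infty,1]$, which suffices.

Otherwise put $\epsilon=V^{-1/2}<1/2$ and $\eta=50\epsilon(1+z)^2$, and use the variable $y=t\sqrt V$. Then
$$(\log f)'(y)\ge-z+\eta-y-6\epsilon y^2\qquad(|y|\le1/\epsilon).$$
Let $R=\bar\Phi/\varphi$ be Mills' ratio, so that $R'(y)=yR(y)-1$.

*Right side.* With $f_0(y)=e^{-zy-y^2/2}$, we have $f>f_0\,(1+4\epsilon y-2\epsilon y^3)$ for $0<y\le1/\epsilon$. For larger $y$ the bracket is negative, so the inequality persists. Integration by parts gives $\int_0^\infty y^3f_0\le2\int_0^\infty yf_0$. Hence $\int_0^\infty f>R(z)$.

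*Left side.* For $y\ge0$, put $F(y)=f(-y)$, $\tilde y=\min(y,1/(14\epsilon))$ and $\omega=-z+\tilde y-7\epsilon\tilde y^2$. By concavity, $(\log F)'\le-\omega-\eta-\epsilon\tilde y^2$ almost everywhere. The normal mean excess $1/R(\omega)-\omega$ is decreasing, so it is at most $1+z$ for $\omega\ge-z$. Since $\omega'=1-14\epsilon\tilde y$,
$$\frac{(R(\omega)F)'}{F}\le-1+\epsilon R(\omega)\big[14\tilde y(1+z)-50(1+z)^2-\tilde y^2\big]\le-1 .$$
Integrating gives $\int_0^\infty F\le R(-z)$. Finally, $R(z)/R(-z)=\alpha/(1-\alpha)$. ∎

**Lemma 4 (Sampling tail).** *Under Assumption 1(a), if $y\ge0$ and $(1+y)\sqrt d\le c\sqrt V$, then*
$$P(S\le-y\sqrt V)\le\bar\Phi(y)\exp\Big(C(1+y)(y^2+\sqrt d)/\sqrt V\Big).$$

*Proof.* We use Cramér's change of measure. Put $\zeta=y/\sqrt V$, $\epsilon=\sqrt{d/V}$ and $Z=-S/\sqrt V-y$, and tilt the law by $e^{-\zeta S}$. The races remain independent. Under this tilt and all smaller ones, Assumption 1(a) bounds the third absolute central moment of $S_r$ by $C\sqrt d\,\mathrm{Var}\,S_r$.

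So $Z$ has tilted mean $\mu=O(\epsilon y^2)$ and variance $\sigma^2=1+O(\epsilon y)$. By the Berry–Esseen theorem, it is within Kolmogorov distance $C\epsilon$ of $N(\mu,\sigma^2)$. Therefore
$$\mathbb E_\zeta[e^{-yZ};Z\ge0]\le\int_0^\infty e^{-(y\sigma-|\mu|/\sigma)x}\varphi(x)\,dx+C\epsilon\le\big(1+C\epsilon(1+y)\big)e^{y^2/2}\bar\Phi(y).$$
The last step uses $y\sigma-|\mu|/\sigma\ge(1-C\epsilon y)y$, a rescaling of $x$, and $e^{y^2/2}\bar\Phi(y)\ge c/(1+y)$. The required probability is this expectation times $e^{-y^2}\mathbb Ee^{-\zeta S}$. Apply (2). ∎

**Proposition 2 (Criterion).** *If Assumption 1 holds for every pair and $s\ge C(d+b\log(1/\alpha))$, then $\mathcal P_s$ is valid at level $\alpha$.*

*Proof.* Apply (1) with $g=(s-1)\psi-\|u\|$, and Lemma 3 with $f(t)=M_1(t)e^{(s-1)t}$. Since $1+50b(1+z)^2\le s/4$, the event $\overline\Pi_s(\psi>\psi^*\mid X)\le\alpha$ implies
$$S+z\sqrt V<\Delta-3s/4. \tag{5}$$

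*For $\sqrt V\le s/8$.* We have $P(\Delta>s/4)\le\alpha/2$. From $\alpha\ge\varphi(z+1)$ we get $\sqrt{2\log(2/\alpha)}\le z+3$. So (3) gives $P(S+z\sqrt V<-s/2)\le\alpha/2$, and (5) has probability at most $\alpha$.

*For $\sqrt V>s/8$.* Put $\delta=s/(8\sqrt V)<1$ and $T=S+(z+\delta)\sqrt V$. The normal hazard rate beyond $z$ is at least $(1+z)/3$, so $\bar\Phi(z+\delta)\le\alpha e^{-\delta(1+z)/3}$. By the size of $s$, Lemma 4 applies at $y=z+\delta$, with exponent at most $\delta(1+z)/6$. Hence
$$P(T<0)\le\alpha e^{-\delta/6}\le\alpha(1-\delta/7).$$

Since $\mathrm{Var}\,S_r\le d\le V/3$, we can split the races into two groups, each contributing at least $V/3$ to the variance. If (5) holds and $T\ge0$, then $0\le T<\Delta_g-5s/8$ for some $g$. Condition on group $g$ and apply the Berry–Esseen theorem to the other group. The probability of this event is at most
$$\frac C{\sqrt V}\,\mathbb E\big[\Delta_g+\sqrt d\,;\,\Delta_g>5s/8\big]\le C\delta e^{-5s/(8b)}\le\frac{\alpha\delta}{14}.$$
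The three contributions sum to at most $\alpha$. ∎

### 3.3 Arbitrary designs

**Theorem 1 (Finite-sample validity).** *There is an absolute constant $C$ such that, for $\alpha\le1/2$ and $s\ge C(p+\log(1/\alpha))$, the set $\mathcal P_s$ is valid at level $\alpha$ for every fixed design and every $\theta^*$.*

*Proof.* We verify Assumption 1 with $d=Cp$ and $b=C$.

*Single races.* The variable $S_r$ is a sum of fewer than $p$ martingale differences, bounded by $1$, with conditional variances $\sigma_m^2\le1/4$. Let $a_m$ be the expectation of $\cosh(\cdot/\sqrt p)-1$ at the $m$th partial sum. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$a_m\le\Big(1+\frac1{4p}\Big)a_{m-1}+\frac{\mathbb E\sigma_m^2}{p}.$$
This gives (a) for $d=p$, and hence for every larger $d$.

*Concentration.* Let $N_x(v)=\sqrt{xI(v,v)}+x\|v\|$, and consider the inequalities
$$|G\cdot v|\le N_x(v),\qquad|(J-I)(w,v)|\le\|w\|N_x(v)\qquad\text{for all }v,w. \tag{6}$$
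Let $G^g,J^g,I^g$ be the contributions of a group of races. Let $x_g$ be the least $x\ge p$ for which (6) holds with these on the left.

Fix $y>0$ and vectors with $\|w\|\le1$, $\|v\|\le1$ and $I(v,v)\le y$. For $Y=G^g\cdot v$, and by Lemma 2 for $Y=(J^g-I^g)(w,v)$,
$$\mathbb E\exp\big(Y/2-J^g(v,v)/4\big)\le1 .$$
The choice $w=v$ gives $P(J^g(v,v)>6y)\le e^{-y}$. It follows that $P(Y>5y)\le2e^{-y}$.

The ranges of $v$ and $w$ are unit balls of norms, so each has a $1/4$-net with at most $9^{p-1}$ points. The supremum of $|Y|$ is at most twice the maximum of $Y$ on the nets. Taking $y=x/100$ and using homogeneity,
$$P(x_g>x)\le e^{5p-x/100}\qquad(x\ge p).$$
For a partition into two groups, (6) holds with $x=4\max(x_1,x_2)$. It remains to show that (6), with $x\ge p$, implies $\Delta\le94x$.

*Expansion of the score.* Put $K(u)=G\cdot u-\ell(u)$. Let $\mathrm{Var}_{A,\tau}$ be the variance in $A$ at $\theta^*+\tau u$. Then
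$$K(u)=\int_0^1(1-\tau)\sum_A\mathrm{Var}_{A,\tau}(u)\,d\tau .$$
Under any law on the items, $|\mathbb E[(w-\bar w)(u-\bar u)^2]|\le\|w\|\mathrm{Var}(u)$. This is self-concordance in the sense of [3]. Taking $w=h$ in Taylor's formula gives
$$|h\cdot\nabla\ell(u)-S+J(h,u)|\le K(u). \tag{7}$$
Taking $w=u$ shows that $\mathrm{Var}_{A,\tau}(u)$ is within a factor $e^{\tau\|u\|}$ of $\mathrm{Var}_A(u)$. Hence $K(u)\ge J(u,u)/(2+\|u\|)$, and $K(u)\le J(u,u)$ when $\|u\|\le1$.

*Localisation.* Let $H=-\ell+10x\|\cdot\|$ and $N=N_x$, so that $H\ge K-N+10x\|\cdot\|$. We claim that
$$N\le H+16x. \tag{8}$$
Write $\rho=\|u\|$ and $a=\sqrt{I(u,u)/x}$, so $N(u)=x(a+\rho)$. If $a<4(2+\rho)$, then $2N\le16x+10x\rho$, and (8) follows. Otherwise (6) gives $J(u,u)\ge x(a^2-\rho a-\rho^2)\ge xa^2/2$. Then $K\ge2xa$, so $H\ge N$.

Let $|t|\le1$, and let $\mathbb E_t$ refer to $e^{-H}$ on $\{u_i-u_j=t\}$. By (6),
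$$H(th)\le N(th)+t^2J(h,h)+10x\le2Vt^2+13x .$$
Convexity and integration by parts give
$$\mathbb E_tH-H(th)\le\mathbb E_t[\nabla H(u)\cdot(u-th)]=p-2\le x .$$
Combine (4), (6), (7), (8) and $K\le N+H$ to obtain
$$\big|(\log M_{10x})'(t)-S+Vt\big|\le10x+\mathbb E_t[N+K]\le42x+3\,\mathbb E_tH\le84x+6Vt^2 .$$
By Lemma 1, $\log(M_1/M_{10x})$ is $10x$-Lipschitz. Thus $\Delta\le94x$, and (b) holds with $\Delta_g=376x_g$. ∎

### 3.4 Balanced designs

Much less imprecision is needed when information is evenly spread. Let $W_k$ count the stages won by item $k$, and put $\nu=\max_k\mathbb EW_k$.

**Assumption 2 (Balance).** *For some $B\ge1$, the second smallest eigenvalue of $I$ is at least $\nu/B>0$. Moreover, $q_k^A\le B/p$ at every possible stage other than the first stage of a race.*

If $\|\theta^*\|$ is bounded, this holds with bounded $B$ for duels on graphs whose Laplacian gap is comparable to the maximum degree. It also holds for top-$m$ lists of all $p$ items with $m\le p/2$.

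**Theorem 2 (Polylogarithmic imprecision).** *If Assumption 2 holds at $\theta^*$, $\alpha\le1/2$ and $s\ge CB^7\log^5(p/\alpha)$, then $\mathcal P_s$ is valid at level $\alpha$ for this design and $\theta^*$.*

*Proof.* Put $\beta=B(2+\log p)$. We verify Assumption 1 with $b=C\beta^4B^3$ and $d=Cb\log p$.

*The Laplacian.* For a vector $y$ with zero sum, $\|e^{-\tau I}y\|_\infty\le\min(1,\sqrt p\,e^{-\tau\nu/B})\|y\|_\infty$. Integrating in $\tau$, and using $I(h,v)=V(v_i-v_j)$, gives
$$\nu\|v\|\le\beta\|Iv\|_\infty,\qquad|h\cdot y|\le(\beta V/\nu)\|y\|_\infty. \tag{9}$$
Also $V\le I_{ii}\le\nu$. Write $G_k=W_k-Q_k$, where $Q_k=\sum_Aq_k^A$. One race contributes at most $2B$ to $Q_k$, so $|S_r|\le2\beta B$. This proves (a).

*Concentration.* First stages contribute deterministically to $c_{kl}$. Apart from this, each of $W_k$, $Q_k$ and $pc_{kl}$ is a sum of independent variables in $[0,2B^2]$ with total mean at most $B\nu$. Let $x_g$ be the least $x\ge1$ such that all their centred sums over group $g$ are bounded by $\sqrt{\nu x}+x$. Bernstein's inequality gives
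$$P(x_g>x)\le Cp^2e^{-x/(CB^3)}.$$
With $x=4\max(x_1,x_2)$, the full centred sums are bounded by $\eta=\sqrt{\nu x}+x$. It suffices to prove $\Delta\le C\beta^4x$.

*For $x\ge c\nu/\beta^4$.* Apply (4) along the $i$th coordinate and along minus the $j$th. This gives $-W_j-1\le(\log M_1)'\le W_i+1$. Since $W_k\le\nu+\eta$, $|S|\le2\beta\eta$ and $V\le\nu$, the claim follows.

*For $x<c\nu/\beta^4$, with $c$ small.* Now $\eta\le2\sqrt{\nu x}\le\nu/(2B)$, so $J$ has spectral gap at least $\nu/(2B)$. Taylor's formula for the choice probabilities gives
$$\nabla\ell(u)=G-Iu+e(u),\qquad\|e(u)\|_\infty\le\eta\|u\|+\nu\|u\|^2e^{\|u\|}. \tag{10}$$
For $\tau\ge0$, let $\omega(\tau)=\mathbb E\|u\|$ under the density proportional to $\exp(\ell(u)-\|u\|-\tau I(u,u)/2)$. We use two standard inequalities.

- Borell's lemma [6]: under a log-concave law, the $L^q$ norm of a seminorm is at most $Cq$ times its mean.
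- The Brascamp–Lieb inequality [8]: if a potential has Hessian at least $A(u)\succ0$, then $\mathrm{Var}(y\cdot u)\le\mathbb E[y\cdot A(u)^{-1}y]$. By smoothing, an additional convex term is allowed.

Suppose that $\omega$ is below a small absolute constant. Borell's lemma gives $\mathbb Ee^{2\|u\|}\le2$ and $\mathbb E[\|u\|^2e^{2\|u\|}]\le C\omega^2$. Since $-\nabla^2\ell(u)\succeq e^{-\|u\|}J$, we get $\mathrm{Var}(u_k-u_l)\le CB/\nu$. Borell's lemma and a union bound then give $\mathbb E\|u-\mathbb Eu\|\le C\beta/\sqrt\nu$.

The gradient of the log-density has mean zero, so (10) yields $\|I\,\mathbb Eu\|_\infty\le C(\eta+\nu\omega^2)$. By (9),
$$\omega\le C\beta\big(\sqrt{x/\nu}+\omega^2\big).$$
Now $\omega(\tau)$ is continuous and tends to $0$ as $\tau\to\infty$. Since $\beta^2\sqrt{x/\nu}$ is small, the last inequality forces $\omega\le2C\beta\sqrt{x/\nu}$ for all $\tau$, including $\tau=0$.

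At $\tau=0$, Lemma 1 couples a draw $u$ conditional on $u_i-u_j=t$ with an unconditional draw $u'$ so that $\|u\|\le2\|u'\|+|t|$. Hence $\mathbb E_t\|e(u)\|_\infty\le C(\beta^2x+\nu t^2)$ for $|t|\le1$. By (4) and (9),
$$\big|(\log M_1)'(t)-S+Vt\big|\le C(\beta^3x+\beta Vt^2),$$
which proves the claim. ∎

### 3.5 Cautious ranking and efficiency

Declare $i\succ j$ when $\underline\Pi_s(\lambda_i>\lambda_j\mid X)\ge1-\alpha/p^2$.

**Corollary 1 (Correctness of the partial order).** *Let $\alpha\le1/2$ and $s\ge C(p+\log(1/\alpha))$. The relation $\succ$ is acyclic. For every fixed design and every $\theta^*$, all declared comparisons are true with probability at least $1-\alpha$. This remains so if an adversary inserts or deletes up to $k$ stage factors of the likelihood, provided that $s$ is increased by $k$.*

*Proof.* Under any one posterior, the comparisons in a cycle would hold jointly with positive probability, which is impossible. The error bound is Theorem 1 at level $\alpha/p^2$, with a union bound. Finally, the logarithm of a stage factor is $1$-Lipschitz. By (1), upper probabilities from the altered data with $s+k$ dominate those from the original data with $s$. ∎

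**Theorem 3 (Convergence of imprecision).** *Fix $\alpha\le1/2$. Consider a sequence of designs, parameters and pairs, in which $p$ may grow. Suppose that the hypotheses of Theorem 1 or Theorem 2 hold, and that $s=o(\sqrt V)$. Then $S/\sqrt V\to N(0,1)$ in law. Uniformly over $\mathcal P_s$, the total variation distance between the posterior of $\psi$ and $N(\psi^*+S/V,1/V)$ tends to zero in probability. In particular, the robust credible interval has length $(2z+o_P(1))/\sqrt V$.*

*Proof.* In both cases $d+b=o(\sqrt V)$. Assumption 1(a) gives Lyapunov's condition for $Z=S/\sqrt V$. By (b), $\Delta=o_P(\sqrt V)$, so
$$\log M_1(y/\sqrt V)-\log M_1(0)=Zy-y^2/2+o_P(1)$$
uniformly for bounded $y$. Concavity supplies an exponential bound on the tails. By Lemma 1, any prior in $\mathcal P_s$ changes this log-density by a function of $y$ with Lipschitz constant $(s+1)/\sqrt V\to0$. Dominated convergence completes the proof. ∎

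## 4 Illustration

We now consider winner-only data, which include the Bradley–Terry model. Here the required imprecision can be located within a factor of two as $p\to\infty$.

### 4.1 An explicit choice of $s$

**Theorem 4 (Winner-only data).** *If every $m_r=1$ and $s\ge p-1$, then $\mathcal P_s$ is valid at every level, for every fixed design and every $\theta^*$. More precisely, if $w$ is the observed vector of wins, then*
$$\overline\Pi_s(\psi>t\mid X)\ge P_{\psi=t}\big(W_i\le w_i\mid W_k=w_k,\ k\ne i,j\big).$$

The right side is the exact conditional p-value, so this inequality implies validity. We construct Fisher's step-by-step fiducial distribution (see [19]) and show that it comes from a Lipschitz prior. The successive extraction of coefficients follows Gurvits [13].

*Proof.* Take $(i,j)=(p-1,p)$. Let $F_1=\prod_r\sum_{k\in A_r}\lambda_k$, and let $F_{k+1}$ be the coefficient of $\lambda_k^{w_k}$ in $F_k$. Then $L\propto\prod_{k<p}L_k$, where
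$$L_k=\lambda_k^{w_k}F_{k+1}/F_k=P_\theta(W_k=w_k\mid W_l=w_l,\ l<k).$$

*Roots.* The polynomial $F_1$ is stable, meaning that it has no zero with all variables in the upper half-plane. Differentiation and real specialisation preserve stability or give zero [20]. So each $F_k$ is stable and homogeneous, with nonnegative coefficients. For positive $\lambda'=(\lambda_{k+1},\dots,\lambda_p)$, it factors as
$$F_k=f(\lambda')\,\lambda_k^a\prod_{l=1}^N\big(\lambda_k+\rho_l(\lambda')\big),\qquad0<\rho_1\le\dots\le\rho_N .$$
Each $\rho_l$ is continuous and homogeneous of degree one. It is also nondecreasing. Indeed, along a segment with positive direction it is analytic outside a finite set, and a negative derivative would produce a zero with all variables in the upper half-plane. Consequently, when $\theta$ moves by $u$, $\log\rho_l$ moves by an amount in $[\min u,\max u]$.

*The prior.* Conditionally, $W_k-a$ has the law of a sum of independent Bernoulli variables $\xi_l$ with log-odds $\theta_k-\log\rho_l$. Put $v=w_k-a$, $\beta_l=P(\xi_l=1)$ and $\gamma_l=P(\xi_l=1\mid\sum\xi=v)$. If $v<N$, define $\pi_k=\sum_l\beta_l(1-\gamma_l)$. Then
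$$L_k\pi_k=-\frac{\partial}{\partial\theta_k}P\Big(\sum\xi\le v\Big) \tag{11}$$
is a probability density in $\theta_k$. If $v=N\ge1$, take $\pi_k=\sum_l(1-\beta_l)$. If $N=0$, take $\pi_k=e^{-|\theta_k-\theta_p|}/2$. In these cases too, $L_k\pi_k$ is a density in $\theta_k$.

*Its Lipschitz constant.* When $\theta$ moves by $u$, the changes $\delta_l$ of the log-odds lie, together with $0$, in an interval of length $\|u\|$. For $v<N$, the derivative of $\log(\beta_l(1-\gamma_l))$ in the direction $\delta$ is
$$(1-\beta_l)\delta_l+\gamma_l(\bar\delta-\delta_l).$$
Here $\bar\delta$ is a convex combination of the other $\delta_m$, and the second term is absent if $v=0$. The weight of $\delta_m$ is the increase in the conditional probability of $\xi_m=1$ when the sum excluding $\xi_l$ goes from $v-1$ to $v$. It is nonnegative by Newton's inequalities.

The derivative is thus a combination of $\delta_l$, $\bar\delta$ and $0$ whose coefficients sum to zero, and whose positive coefficients sum to $\max(1-\beta_l,\gamma_l)\le1$. So $\log\pi_k$ is $1$-Lipschitz. This is immediate in the other two cases.

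*Conclusion.* Apply (1) with $g=\sum_{k<p}\log\pi_k$. Integrating $\theta_1,\dots,\theta_{p-2}$ in turn leaves the density $L_{p-1}\pi_{p-1}$ for $\psi$. If $v<N$ at this last step, (11) gives the result. Otherwise $L_{p-1}$ is nondecreasing in $\psi$. Replacing $\pi_{p-1}$ by $e^{-|\psi-c|}$ and letting $c\to\infty$ shows that the upper probability is $1$. ∎

### 4.2 A design that needs linear imprecision

The example below rests on the accumulation of nuisance bias noticed by Neyman and Scott [17].

**Theorem 5 (Lower bound).** *For every $\varepsilon\in(0,1/2)$ and all large $p$, there are a design of duels and strengths with $\lambda_1^*=\lambda_2^*$ such that, for $0<s\le(1/2-\varepsilon)p$,*
$$P\big(\underline\Pi_s(\lambda_1>\lambda_2\mid X)\ge1-\varepsilon\big)\ge1-\varepsilon .$$

*Proof.* Each item $k\ge4$ meets items $1$ and $3$ in $N$ duels each, and item $2$ meets item $3$ in $N'$ duels. Take $\lambda_3^*=1$, $\lambda_k^*=N/\mu$ and $\lambda_1^*=\lambda_2^*=(N/\mu)^2$. We choose $\mu$ first, then $p$, then $N$, then $N'$.

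Let $a_k$ count the wins of $k$ over $1$, and $b_k$ those of $3$ over $k$. As $N\to\infty$, these become independent Poisson variables with mean $\mu$. The likelihood is integrable if these counts are below $N$, some $k$ has $a_kb_k>0$, and items $2$ and $3$ beat each other. This has probability close to one.

As $N'\to\infty$, the normalised likelihood of $\theta_2-\theta_3$ concentrates at the true value. Dominated convergence as $N\to\infty$ then shows that the function $M$ of Proposition 1, for the pair $(1,2)$, satisfies $M(\delta)/M(0)\to\prod_{k\ge4}f_k(\delta)/f_k(0)$ in law, where
$$f_k(t)=\int\exp\big(a_k(y-t)-b_ky-\mu e^{y-t}-\mu e^{-y}\big)\,dy .$$

Given $(a_k,b_k)$, draw $Y$ from the density proportional to $\exp((a_k-b_k)y-2\mu\cosh y)$. Its unconditional law is symmetric, so
$$\mathbb E(\log f_k)'(0)=\mu\,\mathbb E[\cosh Y-1]\ge\mu\,\mathbb EY^2/2 .$$
As $\mu\to\infty$, the variable $Z=(a_k-b_k)/\sqrt{2\mu}$ becomes standard normal, and the conditional law of $\sqrt{2\mu}\,Y$ approaches $N(Z,1)$. Hence $\sqrt{2\mu}\,Y\to N(0,2)$. By Fatou's lemma, the lower limit of the displayed expectation is at least $1/2$.

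The quotient $\delta^{-1}\log(f_k(\delta)/f_k(0))$ is at least $-a_k$ and increases to $(\log f_k)'(0)$ as $\delta\downarrow0$. We can therefore fix $\mu$ and $\delta>0$ so that its mean is at least $(1-\varepsilon)/2$.

Put $f(t)=M(t)e^{-st}$. By the law of large numbers, for large $p$, then $N$, then $N'$, we have $f(0)/f(\delta)\le\varepsilon$ and $L$ integrable with probability at least $1-\varepsilon$. Log-concavity gives $f(t)\le\varepsilon f(t+\delta)$ for all $t\le0$. So $\int_{-\infty}^0f\le\varepsilon\int f$, and Proposition 1 concludes the proof. ∎

## 5 Conclusion

A single set of priors, chosen from $p$ and $\alpha$ alone, makes robust Bayesian comparisons in the PL model valid in finite samples for every fixed design. Within the family $\mathcal P_s$, the required imprecision at a fixed level has order $p$, and at most polylogarithmic order on balanced designs. The intervals are efficient to first order once the information about the pair dominates $s^2$.

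Several questions remain. The constants in Theorems 1 and 2 are large and have not been computed, so only Theorem 4 gives a value of $s$ ready for use. Theorem 2 requires a bound on $B$ at the true strengths, and gives no improvement for complete rankings of all items. We do not know whether the term $\log(1/\alpha)$ is needed in Theorem 1, or whether $p/2$ is the sharp threshold for duels. Adaptive schedules are not covered.
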